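\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,adjustbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\Tsa}{\mathrm D_{\mathrm{Tsa},\alpha}(\rho\,\|\,\sigma)}
\newcommand{\Aff}{\mathrm A_\alpha(\rho,\sigma)}
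\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Nearly Optimal Estimation of the\\ Quantum Tsallis Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum $\alpha$-Tsallis relative entropies, $0<\alpha<1$, are distinguishability measures that generalize the squared Hellinger distance. Bao, Gao, and Wang showed how to estimate them at cost polynomial in $r$ when one of the two states has rank at most $r$, with a degree that diverges as $\alpha$ approaches $0$ or $1$. We prove that, for additive error $\eps$, this task has query complexity $\tTh(r/\eps^{\gamma})$ and sample complexity $\tTh(r^2/\eps^{2\gamma})$, where $\gamma=1/\min\{\alpha,1-\alpha\}$. For the squared Hellinger distance, the number of queries drops from $O(r^5/\eps^6)$ to $\tTh(r/\eps^2)$. Up to polylogarithmic factors, we also determine the sample complexity for every pair of rank bounds, and the query complexity $\tTh(d/\eps^{\gamma/2})$ in dimension $d$. When both ranks are at most $r$, we attain each of the two exponents in the query lower bound $\tOm(r/\eps^{\gamma/2})$, and we attain them simultaneously if the purifying registers have dimension $O(r)$.
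\end{abstract}

\tableofcontents

\section{Introduction}

Many tasks in quantum property testing come down to estimating how far apart two unknown states are. The dimension of the states is exponential in the number of qubits, so one looks for estimators whose cost is governed by the rank. Often only one state can be assumed to have low rank, as when an ideal state is compared with the output of a noisy device.

We study this question for the quantum $\alpha$-Tsallis relative entropy \cite{Abe03},
\[
\Tsa=\frac{1-\Aff}{1-\alpha},\qquad \Aff=\tr(\rho^\alpha\sigma^{1-\alpha}),\qquad 0<\alpha<1.
\]
The quantity $\Aff$ is the affinity, and $\mathrm d_{\mathrm H}^2=1-\mathrm A_{1/2}$ is the squared Hellinger distance. Throughout, $\alpha$ is a constant and
\[
a=\frac1\alpha,\qquad b=\frac1{1-\alpha},\qquad \gamma=\max\{a,b\}\ge2.
\]

Bao, Gao, and Wang \cite[Theorem 1.1]{BGW25} gave estimators from samples and from queries to state-preparation circuits. They considered four promises, in which $r$ bounds the larger rank, the rank of $\rho$, the rank of $\sigma$, or the smaller rank. Their query bounds range from $\tO(r^{1+1/\gamma}/\eps^{a+b})$ for the larger rank to $O(r^{-1}(r/\eps)^{\gamma+2\min\{a,b\}})$ for the smaller rank, and we know of no later improvement. Lowe and Tan \cite{LT26} reduced the number of samples to $O(r^2/\eps^\gamma)$ when $r$ bounds the larger rank, and posed the case of the smaller rank as an open problem. Wang \cite{Wan26} showed that their bound is nearly optimal for $\alpha=1/2$.

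We show that, for every $\alpha$ and under all four promises, the dependence on $r$ is $\tTh(r)$ for queries and $\tTh(r^2)$ for samples. The promise affects only the exponent of $1/\eps$, which we also identify. Table~\ref{tab:cmp} lists the bounds for $\alpha=1/2$.

\begin{table}[ht]
\centering
\caption{Estimating the squared Hellinger distance. The earlier sample bounds in the last two rows are the squares of the query bounds, obtained by sample-to-query lifting \cite{TWZ25,CWZ25}. They are smaller than the sample bounds stated in \cite{BGW25}.}
\label{tab:cmp}
\adjustbox{max width=\textwidth}{
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Queries}&\multicolumn{2}{c}{Samples}\\
$r$ bounds the&\cite{BGW25}&This paper&Earlier&This paper\\
\midrule
dimension&$\tO(r^{1.5}/\eps^4)$&$\tTh(r/\eps)$&$\tTh(r^2/\eps^2)$ \cite{LT26,Wan26}&unchanged\\
larger rank&$\tO(r^{1.5}/\eps^4)$&$\tO(\min\{r/\eps^2,r^2/\eps\})$&$\tTh(r^2/\eps^2)$ \cite{LT26,Wan26}&unchanged\\
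rank of $\rho$ (or of $\sigma$)&$\tO(r^{2.5}/\eps^4)$&$\tTh(r/\eps^2)$&$\tO(r^5/\eps^8)$&$\tTh(r^2/\eps^4)$\\
smaller rank&$O(r^5/\eps^6)$&$\tTh(r/\eps^2)$&$O(r^{10}/\eps^{12})$&$\tTh(r^2/\eps^4)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Main results}

In what follows, $r\ge2$ is an integer and $\eps>0$ is smaller than a constant depending on $\alpha$. An estimator must achieve additive error $\eps$ with probability at least $2/3$. Tildes hide powers of $\log(r/\eps)$. We begin with samples.

\begin{theorem}[Sample complexity]\label{thm:sample}
The sample complexity of estimating $\Tsa$ is as follows.
\begin{enumerate}
\item If $\min\{\rank(\rho),\rank(\sigma)\}\le r$, it is $\tTh(r^2/\eps^{2\gamma})$.
\item If $\rank(\rho)\le r$ and $\rank(\sigma)\le s$, where $r\le s\le\infty$, it is
\[
\tTh\left(\frac{r^2}{\eps^{a}}+\min\left\{\frac{rs}{\eps^{b}},\frac{r^2}{\eps^{2b}}\right\}\right).
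\]
If instead $\rank(\sigma)\le r$ and $\rank(\rho)\le s$, the same holds with $a$ and $b$ exchanged.
\end{enumerate}
\end{theorem}

This answers the question of Lowe and Tan for the Tsallis relative entropy. The larger rank in their bound can be replaced by the smaller one, but the exponent of $1/\eps$ must then double. In the special case $s=r$, the upper bound is theirs, and they obtain it without logarithms.

To state the query bounds, we attach an exponent $q$ to each promise:
\begin{equation}\label{eq:q}
\begin{array}{c|cccc}
r\text{ bounds the}&\text{larger rank}&\text{rank of }\rho&\text{rank of }\sigma&\text{smaller rank}\\\hline
q&\gamma/2&\max\{a/2,b\}&\max\{a,b/2\}&\gamma
\end{array}
\end{equation}
By Theorem~\ref{thm:sample}, the sample complexity under each promise is $\tTh(r^2/\eps^{2q})$.

\begin{theorem}[Query complexity]\label{thm:query}
Consider estimating $\Tsa$ with purified query access.
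\begin{enumerate}
\item Under each promise in \eqref{eq:q}, the query complexity lies between
\[
\tOm\left(\frac r{\eps^q}\right)\qquad\text{and}\qquad \tO\left(\min\left\{\frac r{\eps^\gamma},\frac{r^2}{\eps^q}\right\}\right).
\]
In particular, it is $\tTh(r/\eps^\gamma)$ if $r$ bounds the smaller rank, if $r$ bounds $\rank(\rho)$ and $\alpha\ge1/2$, or if $r$ bounds $\rank(\sigma)$ and $\alpha\le1/2$.
\item Under each of the first three promises, it is $\tTh(r/\eps^q)$ if every state promised to have rank at most $r$ has a purifying register of dimension at most $2r$.
\item For states of dimension $r$, with arbitrary purifying registers, it is $\tTh(r/\eps^{\gamma/2})$.
\end{enumerate}
\end{theorem}

When $q<\gamma$, the first item gives the optimal exponent of $r$ for fixed $\eps$ and the optimal exponent of $1/\eps$ for fixed $r$. It does not determine the joint dependence.

\subsection{Techniques}

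We cut both spectra into dyadic ranges. The affinity becomes a sum over \emph{cells} $(x,y)$, where $\rho$ has eigenvalues near $x$ and $\sigma$ has eigenvalues near $y$. Cells with small eigenvalues are expensive to isolate, but they carry little weight and need only be estimated coarsely. A single inequality (Proposition~\ref{prop:cells}) describes this tradeoff under all promises. Splitting a spectrum into scales is an established idea, used for distributions in \cite{CGL+26}, for entropies in \cite{HLZ+26}, and for the trace distance in \cite{Pat26}.

A block-encoding of $\rho$ isolates the eigenvalues near $x$ with about $1/x$ queries. A block-encoding of a square root of $\rho/r$ lowers this to about $\sqrt{r/x}$. In small dimension, such an encoding comes from a maximally entangled state, as in \cite{GL20}. If only the rank is small, the support is unknown and that state is unavailable. We replace it by a Slater determinant of the significant Schmidt vectors, built one particle at a time. The underlying fact is that $\wedge^{k-1}\C^k$ is the dual of $\C^k$, which was used for complex conjugation of unitaries in \cite{MSM19}.

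With samples, we implement these spectral filters only in expectation, in the manner of virtual density matrix exponentiation \cite{WKHY25}. Random purification \cite{TWZ25} supplies a small purifying register. These two tools were previously combined for fidelity estimation \cite{UNWT25}. We use the small register twice: it yields the square-root encoding, and its maximally mixed state is the input for cells in which both eigenvalues are small. We then symmetrize the observable and bound its variance by the quantum Hoeffding decomposition \cite{GB10}, which also underlies \cite{CGW26a,BST26}.

For the lower bounds, we hide moment-matched eigenvalues in Haar-random directions. This is the method of Wang \cite{Wan26}, which has classical roots in work such as \cite{WY16}. We add the observation that a reference state of rank $r$ detects the spectrum of a randomly oriented state of much larger dimension, up to $r/\eps^{a}$ or $r/\eps^{b}$. This accounts for the doubled exponent. The query lower bounds follow by lifting \cite{WZ25,TWZ25}.

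\subsection{Related work}

The sample complexity of estimating the trace distance between two states of rank at most $r$ is known up to constants \cite{CGW26b,Wan26}. Its query complexity is $\tTh(r/\eps)$ even when $r$ bounds only the smaller rank \cite{Pat26}. By Theorem~\ref{thm:query}, the squared Hellinger distance is harder than the trace distance in that setting. For the fidelity, bounds in terms of the smaller rank appear in \cite{UNWT25} and, for a known reference state, in \cite{LJ26}. Nearly quadratic sample lower bounds for spectral properties were also proved in \cite{FOW26}.

\subsection{Discussion}

Three questions remain open.
\begin{itemize}
\item When $q<\gamma$, do $\tO(r/\eps^q)$ queries suffice without a bound on the dimension or the purifying registers? By Theorem~\ref{thm:sample}, lifting cannot give a negative answer.
\item What are the exact logarithmic factors?
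\item We count only samples and queries. Can the sample bounds be attained with a comparable number of gates?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

Implicit constants may depend on $\alpha$. The operator, trace, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. For a possibly rectangular matrix $M$, put
\[
|M|=\sqrt{M^\dagger M},\qquad \mathsf H(M)=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}.
\]
Estimating $\Tsa$ and estimating $\Aff$ are equivalent up to a constant factor in $\eps$, so we work with the affinity. The identity $\Aff=\mathrm A_{1-\alpha}(\sigma,\rho)$ lets us exchange $(\rho,a)$ with $(\sigma,b)$.

\subsection{Quantum computational model}

Both states act on a finite-dimensional space $\cV$. A sample algorithm measures copies of $\rho$ and $\sigma$ jointly. A query algorithm \cite{GL20} has a unitary $\mathcal O_\rho$ on $\cV\otimes\cE$ such that $\ket{\psi_\rho}=\mathcal O_\rho\ket0\ket0$ purifies $\rho$, and a similar unitary $\mathcal O_\sigma$. We call $\cE$ the purifying register. Each use of an oracle or its inverse, possibly controlled, is one query. Unless stated otherwise, complexities are worst-case over all dimensions and all oracles.

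\subsection{Smooth windows}

A \emph{window} is a compactly supported smooth function $f\colon\mathbb R\to\mathbb R$ such that, for some $C$, we have $\sup|f^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. This condition defines the Gevrey class of order $2$. Locally, the class contains $e^{-1/t}\mathbf 1_{t>0}$ and is closed under products and under composition with real-analytic functions \cite[Section 1.4]{Rod93}. Repeated integration by parts gives
\begin{equation}\label{eq:fourier}
f(h)=\int\hat f(\xi)e^{i\xi h}\,d\xi,\qquad|\hat f(\xi)|\le C_fe^{-\sqrt{|\xi|}/C_f}.
\end{equation}
Restricting the integral to $|\xi|\le\Xi$, for some $\Xi=O(\log^2(1/\delta))$, therefore changes it by at most $\delta$. For Hermitian $H$ and $H'$, the bound $\|e^{i\xi H}-e^{i\xi H'}\|\le|\xi|\,\|H-H'\|$ gives
\begin{equation}\label{eq:lip}
\|f(H)-f(H')\|=O(\|H-H'\|).
\end{equation}

Let $\beta(t)=\exp(-\frac1{t-1/2}-\frac1{2-t})$ on $(1/2,2)$ and $\beta(t)=0$ elsewhere. For $|\theta|\le1$, define
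\[
\phi_\theta(t)=t^{\theta/2}\beta(t)\Big(\sum_{j\in\mathbb Z}\beta(2^jt)^2\Big)^{-1/2}\quad(t>0),\qquad \phi_\theta(t)=0\quad(t\le0).
\]
This is a window supported in $[1/2,2]$, with $\phi_\theta^2\le2$. For $0<\theta<1$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:partition}
\lambda^\theta=\sum_{x\in\{1,1/2,1/4,\dots\}}x^\theta\phi_\theta(\lambda/x)^2,\qquad
\lambda\,\phi_{\theta-1}(\lambda/x)^2=x\,\phi_\theta(\lambda/x)^2.
\end{equation}
If $f$ is a window supported in $[1/2,2]$, then $f(h^2)$ and $\sgn(h)f(h^2)$ are windows too. For such $f$, we call $f(\rho/x)$ a \emph{filter of $\rho$ at scale $x$}. Only a constant number of windows will be used.

\subsection{Quantum algorithmic toolkit}

\subsubsection{Block-encodings}

A unitary \emph{block-encodes} $M$ if $M$ is its top-left block. We use the following facts from \cite{GSLW19}. A block-encoding of $\rho$ costs $O(1)$ queries. Products, adjoints, and dilations $\mathsf H(M)$ of block-encoded matrices cost $O(1)$ calls. If $H$ is Hermitian and $p$ is a real polynomial of degree $n$ with $|p|\le1/2$ on $[-1,1]$, then $p(H)$ can be block-encoded to any accuracy with $O(n)$ calls to a block-encoding of $H$.

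\begin{lemma}[Filters from block-encodings]\label{lem:qfilter}
Let $f$ be a window supported in $[1/2,2]$ with $|f|\le2$, let $\kappa\ge1$, and let $\delta\in(0,1/2)$. With $O(\kappa\log^2(1/\delta))$ calls to a block-encoding of a Hermitian $H$, one can block-encode an operator within $\delta$ of $f(\kappa H)/8$. Given a block-encoding of any matrix $M$, the same holds for $f(\kappa^2MM^\dagger)/8$.
\end{lemma}
\begin{proof}
Truncate \eqref{eq:fourier} at $\Xi$, replace $e^{i\xi\kappa h}$ by its Taylor polynomial of degree $O(\kappa\Xi+\log(1/\delta))$, and take the real part. The resulting polynomial is within $\delta$ of $f(\kappa h)$ on $[-1,1]$. Divide it by $8$ and apply it to $H$. For the second claim, use the same argument with the window $f(h^2)$ and the matrix $\mathsf H(M)$, and keep the top-left block.
\end{proof}

\subsubsection{Amplitude amplification and estimation}

\begin{lemma}[Fixed-point amplification \cite{YLC14}]\label{lem:fixed}
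Let $\ket\xi$ be a unit vector, $P$ a projector, and $p_0,\delta\in(0,1/2)$. There is a product of $O(p_0^{-1/2}\log(1/\delta))$ operators of the forms $e^{i\varphi\proj\xi}$ and $e^{i\varphi P}$, with phases depending only on $p_0$ and $\delta$, that has the following property. If $\bra\xi P\ket\xi\ge p_0$, it maps $\ket\xi$ to a state that $P$ accepts with probability at least $1-\delta$.
\end{lemma}

We need a form of amplitude estimation that uses a single copy of its input.

\begin{lemma}[Singular value estimation]\label{lem:sve}
Suppose we have a block-encoding of $K$ and one copy of a unit vector $v$. Suppose also that $v$ is a right singular vector, with singular value $\varsigma$, of some $K'$ with $\|K-K'\|\le\delta/11$, where $\delta\in(0,1)$. Then $O(1/\delta)$ calls suffice to estimate $\varsigma$ within $\delta$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Run amplitude estimation \cite{BHMT02} with the reflections about the input space of $K$ and about the preimage of its output space under the block-encoding. Orthogonal right singular vectors of $K$ generate orthogonal invariant subspaces of dimension at most two. On each of them, the procedure is ordinary amplitude estimation. It therefore acts as if it drew $\varsigma'$ from the spectral measure of $|K|$ in the state $v$ and then estimated $\varsigma'$. With $O(1/\delta)$ calls, that estimate is within $\delta/11$ with probability at least $0.99$.

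Choose $w$ with $\|w\|\le1$, $K'v=\varsigma w$, and $K'^\dagger w=\varsigma v$. Then $\|(\mathsf H(K)-\varsigma)(w,v)\|\le\sqrt2\,\delta/11$. Since $||h|-\varsigma|\le|h-\varsigma|$ and $|\mathsf H(K)|=|K^\dagger|\oplus|K|$, we get $\|(|K|-\varsigma)v\|\le\sqrt2\,\delta/11$. By Chebyshev's inequality, $|\varsigma'-\varsigma|\le10\delta/11$ with probability at least $0.98$.
\end{proof}

\subsubsection{Tools for sample access}

For a unit vector $\ket\psi\in\cV\otimes\C^k$, let $\ket{\psi^+}=(\ket\perp+\ket\psi)/\sqrt2$, where $\ket\perp$ is an extra basis vector.

\begin{lemma}[Random purification, adapted from \cite{TWZ25}]\label{lem:purify}
For all $n$ and $k$, there is a channel that maps $\rho^{\otimes n}$ to $\E_U\proj{\psi_U^+}^{\otimes n}$ for every $\rho$ of rank at most $k$. Here $\ket\psi\in\cV\otimes\C^k$ purifies $\rho$, $\ket{\psi_U}=(I\otimes U)\ket\psi$, and $U$ is Haar-random.
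\end{lemma}
\begin{proof}
The statement with $\psi_U$ in place of $\psi_U^+$ is the random purification theorem (\cite{TWZ25}; see \cite[Theorem 3.1]{LT26}). Write
$\ket{\psi_U^+}^{\otimes n}=\sum_j\big(2^{-n}\binom nj\big)^{1/2}J_j\ket{\psi_U}^{\otimes j}$,
where the isometry $J_j$ inserts $n-j$ copies of $\ket\perp$ at a uniform superposition of positions. The Haar measure is invariant under $U\mapsto e^{i\varphi}U$, so the cross terms between different $j$ average to zero. It thus suffices to draw $j$ binomially, purify $j$ copies, and apply $J_j$.
\end{proof}

For an operator $W$ on $\cK\otimes\cC^{\otimes m}$ and a state $\tau$ on $\cC$, write $\E_\tau[W]=\tr_{\cC^{\otimes m}}(W(I\otimes\tau^{\otimes m}))$. The next two lemmas adapt ideas of \cite{WKHY25} and \cite{GB10}, respectively. Appendix~\ref{app:sample} contains their proofs.

\begin{lemma}[Filters in expectation]\label{lem:sfilter}
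Let $G$ be Hermitian on $\cK\otimes\cC$ with $\|G\|\le1$. Let $f$ be a window, $\kappa\ge1$, and $\delta\in(0,1/2)$. For some $m\le\kappa^2\polylog(\kappa/\delta)$, there is an operator $W$ on $\cK\otimes\cC^{\otimes m}$ with $\|W\|=O(1)$ such that every state $\tau$ satisfies
$\|\E_\tau[W]-f(\kappa\E_\tau[G])\|\le\delta$.
\end{lemma}

\begin{lemma}[Symmetrization]\label{lem:var}
Let $W$ be Hermitian on $\cC^{\otimes m}$ with $\|W\|\le1$. Let $\Psi$ be a real function on states that is $\Lambda$-Lipschitz in trace norm, where $\Lambda\ge1$. Assume that $|\tr(W\tau^{\otimes m})-\Psi(\tau)|\le m^{-2}$ for every state $\tau$. For $n\ge m$, let $\overline W$ be the average of $W\otimes I$ over all permutations of $n$ registers. Then measuring $\overline W$ on $\tau^{\otimes n}$ has mean $\tr(W\tau^{\otimes m})$ and variance $O(\Lambda^2/n+m^2/n^2)$.
\end{lemma}

\section{Upper Bounds}

Throughout this section, at least one of the two states has rank at most $r$.

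\subsection{Decomposition of the affinity}

A \emph{cell} is a pair $(x,y)\in\{1,1/2,1/4,\dots\}^2$. To each cell we associate the known numbers
\[
N=\min\{r,1/x,1/y\},\quad X=Nx,\quad Y=Ny,\quad Z=\max\{X,Y\},\quad w=X^\alpha Y^{1-\alpha},
\]
which satisfy $X,Y,Z,w\le1$, and the unknown number
\[
u=\frac1N\tr\big(\phi_\alpha(\rho/x)^2\,\phi_{1-\alpha}(\sigma/y)^2\big).
\]
By \eqref{eq:partition}, $\Aff$ is the sum of $wu$ over all cells. The product inside the trace has norm at most $4$ and rank at most $\min\{r,2/x,2/y\}$. Hence $0\le u\le8$.

\begin{proposition}\label{prop:cells}
There are a number $\eta=\Theta(\eps/\log^2(r/\eps))$ and a set of $O(\log^2(r/\eps))$ \emph{active} cells, depending only on $\alpha$, $r$, and $\eps$, with the following properties.
\begin{enumerate}
\item Every active cell has $x,y\ge(\eps/r)^{O(1)}$ and $R:=w/\eta\ge1$.
\item If $|\hat u-u|\le1/R$ in every active cell, then $|\sum_{\mathrm{active}}w\hat u-\Aff|\le\eps$.
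\item For all real $i,j\ge0$, every active cell satisfies
\begin{equation}\label{eq:cost}
\frac R{Z^iX^j}\le\eta^{-\max\{1,\,i+j,\,ja\}},\qquad
\frac R{Z^iY^j}\le\eta^{-\max\{1,\,i+j,\,jb\}}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
We have $wu\le8rx^\alpha y^{1-\alpha}$, so the cells with $\min\{x,y\}\le2^{-L}$ contribute $O(r2^{-L/\gamma})$ in total. Choose an integer $L=\Theta(\log(r/\eps))$ that makes this at most $\eps/2$, and put $\eta=\eps/(16L^2)$. Among the remaining $L^2$ cells, call those with $w\ge\eta$ active. Each of these $L^2$ cells causes an error of at most $\eta$ if it is active and at most $8\eta$ otherwise. This proves the first two items.

For the third, let $m=\max\{1,i+j,ja\}$. Since $\alpha m\ge j$ and $m-j\ge i$,
\[
w^m=X^j\,X^{\alpha m-j}\,Y^{(1-\alpha)m}\le X^jZ^{m-j}\le X^jZ^i.
\]
Thus $R/(Z^iX^j)\le w^{1-m}/\eta\le\eta^{-m}$. The other inequality is symmetric.
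\end{proof}

It remains to estimate $u$ within $1/R$ in a single active cell, with success probability $2/3$. Taking medians and going through all active cells multiplies the cost by $\polylog(r/\eps)$.

\subsection{Query complexity upper bound}\label{sec:query}

\begin{theorem}[Queries for the smaller rank]\label{thm:qmin}
If $\min\{\rank(\rho),\rank(\sigma)\}\le r$, then $\tO(r/\eps^\gamma)$ queries suffice to estimate $\Aff$.
\end{theorem}

The algorithm for an active cell has three steps.

\step{Step 1: Select a vector.} Let
\[
\ket\zeta=\begin{cases}
\phi_{1-\alpha}(\sigma/y)\,\phi_{\alpha-1}(\rho/x)\ket{\psi_\rho},&x\ge y,\\
\phi_\alpha(\rho/x)\,\phi_{-\alpha}(\sigma/y)\ket{\psi_\sigma},&x<y,
\end{cases}
\]
where the filters act on $\cV$. By \eqref{eq:partition}, $\|\zeta\|^2=\max\{x,y\}Nu=Zu$.

\step{Step 2: Block-encode it.} Put $\delta=\sqrt Z/(448R)$. Implement both filters by Lemma~\ref{lem:qfilter}, with error $\delta/50$, and compose them with the oracle. This block-encodes a column $K$ within $\delta/11$ of $K'=\ket\zeta/64$.

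\step{Step 3: Estimate its norm.} Apply Lemma~\ref{lem:sve} to $K$, whose input space is one-dimensional. If the outcome is $\hat\varsigma$, return $\hat u=(64\hat\varsigma)^2/Z$.

\begin{proof}[Proof of Theorem~\ref{thm:qmin}]
With probability at least $0.9$, we have $|\sqrt{\hat u}-\sqrt u|\le1/(7R)$. Since $u\le8$ and $R\ge1$, this implies $|\hat u-u|\le1/R$. Each filter is used $O(R/\sqrt Z)$ times. From block-encodings of $\rho$ and $\sigma$, the two filters cost $\tO(1/x)$ and $\tO(1/y)$ queries. By \eqref{eq:cost} with $(i,j)=(1/2,1)$,
\begin{equation}\label{eq:plain}
\frac R{\sqrt Z}\cdot\frac1x\le\frac{rR}{\sqrt Z\,X}\le r\eta^{-\max\{3/2,\,a\}}.
\end{equation}
The same bound holds for $y$, with $b$ in place of $a$. Finally, $\max\{3/2,a,b\}=\gamma$.
\end{proof}

\subsection{Query complexity with stronger rank conditions}

\begin{theorem}[Queries with square-root encodings]\label{thm:qroot}
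Under each of the first three promises in \eqref{eq:q}, one can estimate $\Aff$ with
\begin{enumerate}
\item $\tO(r/\eps^q)$ queries, if every state promised to have rank at most $r$ has a purifying register of dimension $O(r)$;
\item $\tO(r/\eps^{\gamma/2})$ queries, if $\dim\cV=r$;
\item $\tO(r^2/\eps^q)$ queries, with no further assumption.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:qmin}, this gives all upper bounds in Theorem~\ref{thm:query}.

\subsubsection{Given small registers}

\begin{proof}[Proof of Theorem~\ref{thm:qroot}, items 1 and 2]
Write $\ket{\psi_\rho}=\sum_{v,e}B_{ve}\ket v\ket e$, so that $BB^\dagger=\rho$, and let $k=\dim\cE$. Take an input in a second copy $\cE'$ of $\cE$, prepare $\ket{\psi_\rho}$, and project $\cE\otimes\cE'$ onto $k^{-1/2}\sum_e\ket e\ket e$. This block-encodes $M=B/\sqrt k$ with one query. By Lemma~\ref{lem:qfilter} with $\kappa=\sqrt{k/x}$, a filter of $\rho$ at scale $x$ now costs $\tO(\sqrt{k/x})$ queries. For $k=O(r)$, we may therefore replace \eqref{eq:plain} by
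\begin{equation}\label{eq:root}
\frac R{\sqrt Z}\sqrt{\frac rx}\le\frac{rR}{\sqrt{ZX}}\le r\eta^{-\max\{1,\,a/2\}}.
\end{equation}
If this applies to both states, the exponent of $1/\eta$ is $\max\{1,a/2,b/2\}=\gamma/2$. If it applies to $\rho$ only, the exponent is $\max\{a/2,3/2,b\}$. This equals $\max\{a/2,b\}$, because $b<3/2$ implies $a>3$. The case of $\sigma$ is symmetric, and item 1 follows.

For item 2, apply the same construction with a second copy of $\cV$ in place of $\cE'$. This block-encodes $B^{T}/\sqrt r$, whose adjoint $M$ satisfies $MM^\dagger=\overline\rho/r$. We thus obtain filters of the complex conjugates $\overline\rho$ and $\overline\sigma$ at costs $\tO(\sqrt{r/x})$ and $\tO(\sqrt{r/y})$. Conjugating both states leaves $u$ unchanged. In Step 1, let $\ket\zeta$ be $\phi_{1-\alpha}(\overline\sigma/y)\phi_\alpha(\overline\rho/x)$ applied to half of a maximally entangled state. Then $\|\zeta\|^2=(N/r)u$, so Steps 2 and 3 apply with $N/r$ in place of $Z$. Up to logarithms, the cost is
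\[
R\sqrt{\frac rN}\left(\sqrt{\frac rx}+\sqrt{\frac ry}\right)=r\left(\frac R{\sqrt X}+\frac R{\sqrt Y}\right)\le2r\eta^{-\gamma/2}.\qedhere
\]
\end{proof}

\subsubsection{Given only the rank}

Let $\ket{\psi_\rho}=\sum_j\sqrt{\lambda_j}\ket{v_j}\ket{e_j}$ be a Schmidt decomposition with at most $r$ terms. Extend the vectors $e_j$ to an orthonormal basis of $\cE$, and set $\lambda_j=0$ for the new indices. Let $P_k$ project onto the antisymmetric subspace of $\cE^{\otimes k}$. This projector does not depend on the oracle.

For a set $S$ of $k$ indices, the \emph{Slater determinant} $\ket S$ is the normalized antisymmetrization of $\bigotimes_{j\in S}\ket{e_j}$. These vectors form an orthonormal basis of the range of $P_k$. Put $\mu(S)=\sum_{j\notin S}\lambda_j$. One query block-encodes the map
\[
M_k=(P_k\otimes I_\cV)(I\otimes\ket{\psi_\rho})\colon\ \cE^{\otimes(k-1)}\to\cE^{\otimes k}\otimes\cV.
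\]
It vanishes on the orthogonal complement of the antisymmetric subspace. For $|S|=k-1$,
\begin{equation}\label{eq:wedge}
M_k\ket S=\sum_{j\notin S}\pm\sqrt{\lambda_j/k}\;\ket{S\cup\{j\}}\ket{v_j}.
\end{equation}
The pair $(S\cup\{j\},j)$ determines $S$, so these images are mutually orthogonal. Hence $\ket S$ is a right singular vector of $M_k$ with singular value $\sqrt{\mu(S)/k}$.

\begin{proposition}[Preparing a determinant]\label{prop:prepare}
Let $0<\mu_0\le10^{-4}$. With $O(r\log(r)\sqrt{r/\mu_0})$ queries, one can output an integer $1\le k\le r$ and a state on $\cE^{\otimes k}$ such that the joint output is within trace distance $0.02$ of a mixture of pairs $(|S|,\ket S)$ with $\mu(S)<\mu_0$.
\end{proposition}
\begin{proof}
We run rounds $k=1,\dots,r$, starting from $S=\emptyset$. Suppose that round $k$ begins with $\ket S$, where $|S|=k-1$. Prepare $\ket\xi=\ket S\ket{\psi_\rho}$. Since $\ket S$ is a right singular vector of $M_k$, the span of $\ket\xi$ and $P_k\ket\xi$ is invariant under $P_k$ and $I\otimes\proj{\psi_\rho}$, and the latter acts on it as $\proj\xi$. We can therefore apply Lemma~\ref{lem:fixed} without knowing $S$, at two queries per reflection. We do so with $p_0=\mu_0/r$ and $\delta=0.01/r$, and then measure $P_k$.

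If the measurement accepts, the state is proportional to \eqref{eq:wedge}. Discarding $\cV$ leaves a mixture of the states $\ket{S\cup\{j\}}$ with $\lambda_j>0$, and we continue. The first round always accepts. If all $r$ rounds accept, then $\mu(S)=0$ at the end.

If the measurement rejects, the state is proportional to $(I-P_k)\ket\xi$, which has trace distance $\sqrt{\mu(S)/k}$ from $\ket\xi$. We discard the two new registers and output the remaining $k-1$. The probability that some round rejects while $\mu(S)\ge\mu_0$ is at most $0.01$. Any other rejection disturbs $\ket S$ by at most $\sqrt{\mu_0}\le0.01$.
\end{proof}

\begin{proposition}[Filtering with a determinant]\label{prop:slater}
Let $|S|=k\ge1$ and $\mu(S)\le x/2$, and let $f$ be a window supported in $[1/2,2]$. There is a Hermitian operator $F'$ on $\cE^{\otimes k}\otimes\cV$ such that
\[
\|f(kM_kM_k^\dagger/x)-F'\|=O\big(\sqrt{\mu(S)/x}\big),\qquad
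F'(\ket S\otimes\ket v)=\ket S\otimes f(\rho/x)\ket v\quad\text{for all }v.
\]
\end{proposition}
\begin{proof}
Define $M'$ like $M_k$, but from the truncated vector $\sum_{j\in S}\sqrt{\lambda_j}\ket{v_j}\ket{e_j}$. The difference $M_k-M'$ is the same construction applied to the remaining terms. The singular value computation after \eqref{eq:wedge} then gives $\|M_k-M'\|\le\sqrt{\mu(S)/k}$. Let $F'=f(kM'M'^\dagger/x)$. The norm bound follows from \eqref{eq:lip}, applied to the window $f(h^2)$ and the matrices $\sqrt{k/x}\,\mathsf H(M_k)$ and $\sqrt{k/x}\,\mathsf H(M')$.

For $j\in S$, we have $M'\ket{S\setminus\{j\}}=\pm\sqrt{\lambda_j/k}\,\ket S\ket{v_j}$. The image of any other determinant is orthogonal to $\ket S\otimes\cV$. Hence $M'M'^\dagger$ preserves $\ket S\otimes\cV$ and acts there as $\rho_S/k$, where $\rho_S=\sum_{j\in S}\lambda_j\proj{v_j}$. Every omitted eigenvalue is at most $x/2$, so $f(\rho_S/x)=f(\rho/x)$.
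\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qroot}, item 3]
We modify the algorithm of Section~\ref{sec:query}, keeping the same $\delta$. Suppose that $\rho$ is promised to have rank at most $r$. Before each run, prepare a fresh determinant $\ket S$ by Proposition~\ref{prop:prepare}, with $\mu_0=cx\delta^2$ for a small constant $c$. In Step 2, replace the filter $f(\rho/x)$ by $f(kM_kM_k^\dagger/x)$, which acts on the determinant register and $\cV$. By Lemma~\ref{lem:qfilter}, it costs $\tO(\sqrt{r/x})$ queries. If $\sigma$ is promised to have rank at most $r$, treat it in the same way, using a separate register.

Now $K$ is a matrix whose input space consists of the determinant registers. Define $K'$ as the same product, with the operators $F'$ of Proposition~\ref{prop:slater} in place of the new filters and with no approximation error. For small $c$, we have $\|K-K'\|\le\delta/11$. Each $F'$ is Hermitian and leaves its determinant unchanged. The product of the determinants is therefore an eigenvector of $K'^\dagger K'$, with eigenvalue $\|\zeta\|^2/64^2$. Lemma~\ref{lem:sve} applies, and Step 3 succeeds with probability at least $0.9-2\cdot0.02>2/3$.

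The filters have the same cost as in item 1. The determinant for $\rho$ costs
\[
\tO\big(r\sqrt{r/\mu_0}\big)=\tO\left(r\cdot\frac R{\sqrt Z}\sqrt{\frac rx}\right)
\]
queries, which is $r$ times the left side of \eqref{eq:root}, and similarly for $\sigma$. The total is $\tO(r^2/\eps^q)$.
\end{proof}

\subsection{Sample complexity upper bounds}

\begin{theorem}[Sample upper bounds]\label{thm:sub}
If the smaller rank is at most $r$, then $\tO(r^2\eps^{-2\gamma})$ samples suffice to estimate $\Aff$. If $\rank(\rho)\le r$ and $\rank(\sigma)\le s$, where $r\le s\le\infty$, then $\tO(r^2\eps^{-a}+\min\{rs\eps^{-b},r^2\eps^{-2b}\})$ samples suffice.
\end{theorem}

We again describe the algorithm for one active cell.

\step{Step 1: Choose a probe for each state.} A \emph{probe} consists of an operator $G$ and a number $\kappa$ as in Lemma~\ref{lem:sfilter}, together with a state $\tau$ that we obtain from samples. We write $\Lambda$ for a Lipschitz constant of $\tau\mapsto\kappa\E_\tau[G]$, from trace norm to operator norm. There are two kinds of probe, described here for $\rho$ at scale $x$.

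The \emph{plain probe} has $\cK=\cC=\cV$ and $\tau=\rho$, and $G$ is the swap. Then $\E_\tau[G]=\tau$, and we take $\kappa=\Lambda=1/x$. A window $f$ gives the filter $f(\rho/x)$.

The \emph{root probe} requires a bound $k$ on the rank. It has $\cK=\cV\oplus\C^k$, $\cC=\C\ket\perp\oplus(\cV\otimes\C^k)$, and
\[
G=\frac{\Gamma+\Gamma^\dagger}{\sqrt k},\qquad\Gamma=\sum_{v,e}\ket v\!\bra e\otimes\ket\perp\!\bra{v,e}.
\]
Here $\Gamma^2=0$ and $\Gamma\Gamma^\dagger=kI_\cV\otimes\proj\perp$, so $\|G\|=1$. For any state $\tau$, the operator $\sqrt k\,\E_\tau[G]$ is the dilation of the matrix with entries $\bra{v,e}\tau\ket\perp$. Bounding the operator norm by the Frobenius norm gives $\|\E_\tau[G]-\E_{\tau'}[G]\|\le\|\tau-\tau'\|_1/\sqrt k$. We may therefore take
\[
\kappa=2\sqrt{k/x},\qquad\Lambda=2/\sqrt x.
\]
We use the state $\tau=\proj{\psi_U^+}$ of Lemma~\ref{lem:purify}, and condition on $U$ from now on. If $\ket{\psi_U}=\sum B_{ve}\ket{v,e}$, then $\kappa\E_\tau[G]=\mathsf H(B)/\sqrt x$, and $BB^\dagger=\rho$. The window $f(h^2)$ gives $f(\rho/x)$ as the block $\cV\to\cV$. The window $\sgn(h)f(h^2)$ gives a block $F\colon\C^k\to\cV$ with $FF^\dagger=f(\rho/x)^2$.

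\step{Step 2: Choose a test state.} We estimate a quantity $\Psi=\tr(\tau_0F_1^\dagger F_2F_1)$, in which $\tau_0$ is a test state and each of $F_1,F_2$ comes from one of the probes. There are three options, and their values follow from \eqref{eq:partition}.
\[
\begin{array}{c|c|c|c|c}
\text{option}&\tau_0&F_1&F_2&\Psi\\\hline
\text{(A)}&\rho&\phi_{\alpha-1}(\rho/x)&\phi_{1-\alpha}(\sigma/y)^2&Xu\\
\text{(B)}&\sigma&\phi_{-\alpha}(\sigma/y)&\phi_\alpha(\rho/x)^2&Yu\\
\text{(C)}&I/r\text{ on }\C^r&F_1F_1^\dagger=\phi_\alpha(\rho/x)^2&\phi_{1-\alpha}(\sigma/y)^2&(N/r)u
\end{array}
\]
Option (C) requires the root probe for $\rho$ with $k=r$.

\step{Step 3: Build an observable.} A \emph{bundle} consists of one test state and one state for each probe, so it consumes $O(1)$ samples. We regard $\Psi$ as a function of an arbitrary state of a bundle, through its three marginals. By \eqref{eq:lip}, it is $O(\Lambda_\rho+\Lambda_\sigma)$-Lipschitz, where the subscripts name the two probes.

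Apply Lemma~\ref{lem:sfilter} with error $\delta$ to each of the three factors $F_1^\dagger,F_2,F_1$, and restrict the resulting operators to the appropriate blocks. Let them act on the test register of one bundle and on three disjoint groups of other bundles. Let $W$ be the Hermitian part of their product. It acts on $m\le(\kappa_\rho^2+\kappa_\sigma^2)\polylog(\kappa_\rho\kappa_\sigma/\delta)$ bundles and has norm $O(1)$. Since the groups are disjoint, its mean is $\Psi+O(\delta)$ for every state of a bundle.

\step{Step 4: Symmetrize and measure.} Measure $\overline W$ on $n$ bundles, and divide the outcome by the coefficient of $u$ in the table.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Suppose that we need $\Psi$ within $1/R'$, where $R'\ge1$. In each case below, $R'$, $\kappa_\rho$, and $\kappa_\sigma$ are at most $(r/\eps)^{O(1)}$. Taking $\delta=(\eps/r)^C$ for a large constant $C$ makes the bias at most $\min\{m^{-2},1/(2R')\}$. Apply Lemma~\ref{lem:var} after dividing $W$ by a constant. By Chebyshev's inequality, it suffices to take
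\[
n=\tO\big((\Lambda_\rho^2+\Lambda_\sigma^2)R'^2+(\kappa_\rho^2+\kappa_\sigma^2)R'\big).
\]
Up to logarithms, a plain probe at scale $x$ thus contributes $(R'/x)^2$, and a root probe contributes $(R'^2+kR')/x$.

\textbf{Case 1: the smaller rank is at most $r$.} Use two plain probes, with option (A) if $x\ge y$ and option (B) otherwise. Then $\Psi=Zu$, so $R'=R/Z$. By \eqref{eq:cost} with $(i,j)=(1,1)$, we have $R'/x\le r\eta^{-\max\{2,a\}}$ and $R'/y\le r\eta^{-\max\{2,b\}}$. Hence $n=\tO(r^2\eps^{-2\gamma})$.

\textbf{Case 2: $\rank(\rho)\le r$ and $\rank(\sigma)\le s$.} Use the root probe with $k=r$ for $\rho$. Choose option (A), (B), or (C) according to whether $N$ equals $1/x$, $1/y$, or $r$. Then $\Psi=u$, so $R'=R$. By \eqref{eq:cost} with $i=0$ and $j\in\{1/2,1\}$, the probe for $\rho$ contributes
\[
\frac{R^2+rR}x\le r\left(\frac R{\sqrt X}\right)^2+r^2\,\frac RX\le r\eta^{-\max\{2,a\}}+r^2\eta^{-a}.
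\]
If $s\le r\eps^{-b}$, use the root probe with $k=s$ for $\sigma$. In the same way, it contributes $r\eta^{-\max\{2,b\}}+rs\eta^{-b}$. Otherwise use the plain probe, which contributes $(R/y)^2\le r^2\eta^{-2b}$. The claimed bound is at least $r^2\eps^{-\gamma}$, so it absorbs the terms that are linear in $r$.
\end{proof}

\subsection{Application: Tolerant certification against a low-rank state}

Estimating $\mathrm d_{\mathrm H}^2$ within a small constant fraction of the gap gives the following tester.

\begin{corollary}
Let $0\le\eps_1<\eps_2\le1$ and $\Delta=\eps_2^2-\eps_1^2$. If at least one of $\rho$ and $\sigma$ has rank at most $r$, then $\mathrm d_{\mathrm H}(\rho,\sigma)\le\eps_1$ can be distinguished from $\mathrm d_{\mathrm H}(\rho,\sigma)\ge\eps_2$ with $\tO(r/\Delta^2)$ queries or with $\tO(r^2/\Delta^4)$ samples.
\end{corollary}

For a constant gap, the corresponding tester in \cite{BGW25} uses $O(r^5)$ queries or $\tO(r^{11})$ samples.

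\section{Lower Bounds}

All our lower bounds come from one statement, in which one of the states is known.

\begin{theorem}[Lower bound with a known state]\label{thm:lb}
Fix $\theta\in(0,1)$. Let $2\le r\le s\le\infty$, and let $\eps$ be smaller than a constant depending on $\theta$. There are a finite dimension $D\le s$ and a state $\omega$ on $\C^D$ of rank at most $r$ such that estimating $\tr(\tau^\theta\omega^{1-\theta})$ within $\eps$, for an unknown state $\tau$ on $\C^D$, requires
\[
\tOm\big(r\eps^{-1/\theta}\min\{s,r\eps^{-1/\theta}\}\big)
\]
samples of $\tau$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The upper bounds are Theorem~\ref{thm:sub}. For the lower bound in item 2, apply Theorem~\ref{thm:lb} twice. The choice $(\tau,\omega,\theta)=(\sigma,\rho,1-\alpha)$ gives the second term. The choice $(\tau,\omega,\theta)=(\rho,\sigma,\alpha)$, with $s$ replaced by $r$, gives the first. The promise in item 1 includes both versions of item 2 with $s=\infty$, so it requires $\tOm(r^2\eps^{-2a}+r^2\eps^{-2b})$ samples.
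\end{proof}

\subsection{Query complexity lower bound}

We repeat the lifting argument of \cite{WZ25,TWZ25} in order to track the size of the purifying register.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:query}]
Suppose that $Q$ queries solve the problem of Theorem~\ref{thm:lb}. An oracle for the known state $\omega$ needs no samples. From samples of $\tau$, produce copies of $\ket{\psi_U^+}$ by Lemma~\ref{lem:purify} with $k=D$. Embed them in $\C^D\otimes\C^{D+1}$, with $\ket\perp=\ket0\ket0$ and with $\ket{\psi_U}$ using the other $D$ basis vectors of the second factor.

The self-inverse unitary $2\proj{\psi_U^+}-I$ maps $\ket0\ket0$ to $\ket{\psi_U}$, so it is a valid oracle for $\tau$. Density matrix exponentiation \cite{LMR14,KLL+17} implements a controlled reflection about a pure state within diamond distance $\delta$ from $O(1/\delta)$ copies. Take $\delta=1/(100Q)$ and return the median of a constant number of runs. This solves the problem with $O(Q^2)$ samples.

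The instances in the proof of Theorem~\ref{thm:sample} therefore give $Q=\tOm(r/\eps^q)$ under each promise. In those instances, a state promised to have rank at most $r$ is either the known state or an unknown state with $D\le r$. Its purifying register has dimension at most $r+1$, and at most $2r$ after padding to a power of two. This gives item 2. For $s=r$, both states live in dimension at most $r$, which gives item 3.
\end{proof}

\subsection{Sample complexity lower bound}

The construction uses two distributions with matching moments, which are given explicitly in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
For each $\theta\in(0,1)$, there are constants $C_0\ge1$ and $c_0>0$ such that the following holds for every integer $\ell\ge2$. There are distributions $\nu_0,\nu_1$ on $[0,\ell^2]$ with equal moments up to order $\ell$, with mean at most $C_0$, and with $|\E_{\nu_0}t^\theta-\E_{\nu_1}t^\theta|\ge c_0$.
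\end{lemma}

The indistinguishability part of the next proof follows the Haar-random moment encoding of \cite{Wan26}.

\begin{proposition}\label{prop:hard}
There are constants $d_0,c_1>0$, depending on $\theta$, with the following property. Let $d$ and $k$ be integers with $d_0\le d\le c_1k\eps^{-1/\theta}$ and $1\le k\le2d$. Let $\omega$ be maximally mixed on the first $k$ coordinates of $\C^{2d+1}$. Then estimating $\tr(\tau^\theta\omega^{1-\theta})$ within $\eps$ requires $\Omega(dk\eps^{-1/\theta}/\log^4d)$ samples of $\tau$.
\end{proposition}
\begin{proof}
Put $\ell=\lceil2\log_2d\rceil$ and $y=(16\eps/c_0)^{1/\theta}/k$. Choose $c_1$ so that $dy\le1/(8C_0)$. Under hypothesis $h\in\{0,1\}$, draw $t_1,\dots,t_d$ independently from $\nu_h$, and draw a Haar-random unitary $U$ on $\C^{2d}$. With $\ket\star$ denoting the last basis vector, set
\[
T=\operatorname{diag}(t_1,\dots,t_d,1,\dots,1),\qquad\tau=y\,UTU^\dagger+(1-y\tr T)\proj\star.
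\]
If $\sum_it_i\le3C_0d$, this is a state with weight at least $1/2$ on $\ket\star$. Otherwise we set $\tau=\proj\star$. By Hoeffding's inequality, this exception has probability $e^{-\Omega(d/\ell^4)}$. Below, $o(1)$ refers to $d\to\infty$.

\textbf{The values are separated.} Outside the exception,
\[
\tr(\tau^\theta\omega^{1-\theta})=(ky)^\theta V,\qquad V=\frac1k\sum_{j=1}^k\bra jUT^\theta U^\dagger\ket j.
\]
Each summand has mean $(1+\E_{\nu_h}t^\theta)/2$. Its variance given $T$ is at most $\ell^4/(2d+1)$, and its conditional mean $\tr(T^\theta)/(2d)$ has variance at most $\ell^4/d$. Hence $V$ has variance $O(\ell^4/d)$, and it is within $c_0/8$ of its mean with probability $1-o(1)$. The typical values under the two hypotheses thus differ by at least $(ky)^\theta c_0/4=4\eps$. An estimator therefore identifies $h$ with probability at least $2/3-o(1)$.

\textbf{The samples are indistinguishable.} Let $n\le d/(8y\ell^4)$. Pass from one hypothesis to the other in $d$ steps, changing the law of one $t_i$ at each step. Fix $i$ and condition on all other $t_j$. Except with probability $e^{-\Omega(d/\ell^4)}$, their sum is at most $2C_0d$. For large $d$, no value of $t_i$ can then cause the exception above.

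Write $U=U_0U_1$, where $U_0$ is Haar-random and $U_1$ is an independent Haar-random unitary on coordinate $i$ together with coordinates $d+1,\dots,2d$. Condition on $U_0$, and let $\tau_*$ be the state obtained for $t_i=1$. Then
\[
\tau=\tau_*+z(\proj v-\proj\star),\qquad z=y(t_i-1),\qquad|z|\le y\ell^2.
\]
Here $v$ is independent of $z$ and is uniform in a $(d+1)$-dimensional space on which $\tau_*$ equals $yI$. The state $\tau$ is supported in the support of $\tau_*$, and we take inverses on that support. Let $p=\bra\star\tau_*\ket\star\ge1/2$. For two such states,
\[
\tr(\tau\tau_*^{-1}\tau')=1+zz'g,\qquad g=\frac{|\langle v|v'\rangle|^2}y+\frac1p.
\]
For independent $v$ and $v'$, we have $\E|\langle v|v'\rangle|^{2j}=\binom{d+j}j^{-1}\le j!/d^j$. Also $1/p\le1/(dy)$. It follows that $\E g^j\le j!\,(2/(dy))^j$.

Let $\Delta$ be the difference between the averages of $\tau^{\otimes n}$ for $t_i\sim\nu_0$ and for $t_i\sim\nu_1$. The Cauchy--Schwarz inequality and the matching moments give
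\begin{align*}
\|\Delta\|_1^2\le\tr\big(\Delta(\tau_*^{-1})^{\otimes n}\Delta\big)
&=\sum_{j=0}^n\binom nj\big(\E_{\nu_0}z^j-\E_{\nu_1}z^j\big)^2\,\E g^j\\
&\le4\sum_{j>\ell}\left(\frac{2ny\ell^4}d\right)^j\le4^{1-\ell}\le\frac4{d^4}.
\end{align*}
Summing over the $d$ steps, the two averaged $n$-copy states have trace distance at most $1/d+de^{-\Omega(d/\ell^4)}=o(1)$. So an estimator needs more than $d/(8y\ell^4)$ samples, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $s'=\min\{s,r\eps^{-1/\theta}\}$, so that $s'\ge r$. Suppose first that $s'$ is at most a large constant. Take $D=2$ and $\omega=\proj0$, and compare $\tau=\proj1$ with $\tau=p\proj0+(1-p)\proj1$, where $p=(3\eps)^{1/\theta}$. The values are $0$ and $3\eps$, while the $n$-copy states have trace distance at most $np$. Hence $n=\Omega(\eps^{-1/\theta})$, as required.

Otherwise, take $k=\lceil r/2\rceil$ and $d=\lfloor\min\{(s-1)/2,\,c_1k\eps^{-1/\theta}\}\rfloor$. Then $d=\Theta(s')$, $d\ge d_0$, and $D=2d+1\le s$. Moreover, $k\le2d$ once $s\ge5$ and $\eps^{1/\theta}\le c_1$. Proposition~\ref{prop:hard} now gives the result.
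\end{proof}

\appendix

\section{Observables Built from Samples}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sfilter}]
Let $H=\E_\tau[G]$, so that $\|H\|\le1$. Truncate \eqref{eq:fourier} at $\Xi=O(\log^2(1/\delta))$, with error $\delta/2$. Put $T=\lceil\kappa^2\Xi^2\rceil$. For $|\xi|\le\Xi$, the number $t=\kappa\xi/T$ satisfies $t^2\le1/T$. Let $G_j$ denote $G$ acting on $\cK$ and the $j$-th copy of $\cC$, and define
\[
S_\xi=\sum_{j=0}^{\ell}\frac{(it)^j}{j!}\,G_1G_2\cdots G_j.
\]
Since $G_1$ is Hermitian, $\|I+itG_1\|\le\sqrt{1+t^2}$. The remaining terms have total norm at most $t^2$. Hence $\|S_\xi\|\le1+2/T$. The factors $G_j$ use distinct copies, so $\E_\tau[G_1\cdots G_j]=H^j$. It follows that $\|\E_\tau[S_\xi]-e^{itH}\|\le2/(\ell+1)!$.

Let $W_\xi$ be the product of $T$ instances of $S_\xi$ on disjoint groups of $\ell$ copies. Then $\|W_\xi\|\le e^2$ and $\|\E_\tau[W_\xi]-e^{i\kappa\xi H}\|\le2e^2T/(\ell+1)!$. For a suitable $\ell=O(\log(T/\delta))$, the operator $W=\int_{-\Xi}^{\Xi}\hat f(\xi)W_\xi\,d\xi$ has the stated properties, with $m=T\ell$.
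\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We may assume that $W$ is permutation invariant. Let $\E_i$ be the map that averages register $i$ against $\tau$ and replaces it by the identity. Then $W=\sum_{J\subseteq[m]}W_J$, where
\[
W_J=\prod_{i\in J}(1-\E_i)\prod_{i\notin J}\E_i\,W.
\]
The Hermitian operator $W_J$ acts only on $J$, and $\E_iW_J=0$ for $i\in J$. By symmetry, its form depends only on $|J|$, so we can place it on any $J\subseteq[n]$ of the same size. If $J\ne J'$, averaging a register that lies in just one of them shows that $\tr(\tau^{\otimes n}W_JW_{J'})=0$.

For $|J|=j$, let $v_j=\tr(\tau^{\otimes n}W_J^2)$. Then $\sum_j\binom mjv_j\le\|W\|^2\le1$. In $\overline W$, the operator $W_J$ has coefficient $\binom mj/\binom nj\le(m/n)^j$. The variance is therefore
\[
\sum_{j=1}^m\frac{\binom mj^2}{\binom nj}\,v_j\le\frac{m^2\|W_{\{1\}}\|^2}n+\frac{m^2}{n^2}.
\]

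To bound the first term, fix a state $\tau'$ and let $p(t)=\tr\big(W((1-t)\tau+t\tau')^{\otimes m}\big)$ for $t\in[0,1]$. We have $p'(0)=m\tr(W_{\{1\}}\tau')$ and $|p''|\le4m^2$. The hypothesis gives $|p(t)-p(0)|\le2\Lambda t+2m^{-2}$. Taylor's formula at $t=m^{-2}$ yields $|p'(0)|\le2\Lambda+4$. Since $\tau'$ was arbitrary, $m\|W_{\{1\}}\|\le2\Lambda+4$.
\end{proof}

\section{Distributions with Matching Moments}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Take the $\ell+3$ nodes $\{0,2,3\}\cup\{1^2,2^2,\dots,\ell^2\}$, with the divided-difference weights $m_t=\prod_{t'\ne t}(t-t')^{-1}$. The signed measure $\sum_tm_t\delta_t$ annihilates all polynomials of degree at most $\ell+1$. For $t\ne0$,
\[
\left|\frac{m_t}{m_0}\right|=\prod_{t'\ne0,t}\left|1-\frac t{t'}\right|^{-1}.
\]
For $t\in\{2,3\}$, this is $O(1)$ because $\prod_{i\ge2}(1-3/i^2)>0$. For $t=j^2$, the other squares contribute
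\[
\prod_{1\le i\le\ell,\ i\ne j}\left|1-\frac{j^2}{i^2}\right|=\frac{(\ell-j)!\,(\ell+j)!}{2(\ell!)^2}\ge\frac12,
\]
so the nodes $2$ and $3$ give $|m_{j^2}/m_0|=O(j^{-4})$. Hence $\sum_t(1+t)|m_t|=O(|m_0|)$. The positive and negative parts of the measure thus have equal mass $\Theta(|m_0|)$. Normalize them to obtain $\nu_0$ and $\nu_1$. Their moments match, and their mean is $O(1)$.

For the gap, we use the identities
\[
t^\theta=\frac{\sin\pi\theta}\pi\int_0^\infty\left(1-\frac z{t+z}\right)z^{\theta-1}\,dz,\qquad
\sum_t\frac{m_t}{t+z}=\pm\prod_t\frac1{t+z},
\]
where the sign does not depend on $z$. They give
\[
\Big|\sum_tm_tt^\theta\Big|=|m_0|\,\frac{\sin\pi\theta}\pi\int_0^\infty z^{\theta-1}\prod_{t\ne0}\left(1+\frac zt\right)^{-1}dz\ge|m_0|\,\frac{\sin\pi\theta}{\pi\theta}\,e^{-3}.
\]
The last step restricts the integral to $[0,1]$ and uses $\sum_{t\ne0}1/t<3$. Dividing by the common mass completes the proof.
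\end{proof}

\end{document}
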